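# A graph-cover theorem for belief propagation with positive semidefinite factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief propagation (BP) is used to estimate the normalising constant of graphical models whose factors are positive semidefinite matrices, a class that includes Born machines. For ordinary positive factors, the largest estimate given by a BP fixed point equals the growth rate of the partition function averaged over all finite covers of the graph. Huang and Vontobel conjectured the same for positive semidefinite factors. We disprove this conjecture. On an open set of models, BP converges to an attracting fixed point whose estimate exceeds the growth rate by an arbitrarily large factor. We also prove a corrected statement: under a mild nondegeneracy condition, which all positive definite factors satisfy, the growth rate exists and is the estimate given by *some* BP fixed point. No weak-interaction or convergence assumption is needed.

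## 1. Introduction

Born machines and locally purified tensor networks are generative models whose probabilities are squares, or sums of squares, of tensor contractions (Han et al., 2018; Glasser et al., 2019). Their normalising constant is the partition function of a graphical model with positive semidefinite matrices as factors, called a double-edge factor graph (Cao & Vontobel, 2017). Loopy BP runs on such a model with matrices as messages, and each fixed point $y$ gives an estimate $B(y)$, its *Bethe value*.

When the factors are ordinary positive functions, it is known what this estimate counts. Let $A_M$ be the average partition function of the degree $M$ covers of the model. Vontobel (2013) proved that

$$\limsup_{M\to\infty}A_M^{1/M}=\max\{B(y): y\text{ is a fixed point of BP}\}.\tag{1}$$

His proof groups the configurations by type and keeps the heaviest group. This is impossible when complex terms cancel. Huang & Vontobel (2020; 2025) conjectured that (1) nevertheless holds for positive semidefinite factors.

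We settle this conjecture with two theorems, stated here ahead of the definitions. The first says that the covers select a fixed point.

**Theorem 1.1.** *For every model with nondegenerate factors, BP has a fixed point $y$ with positive definite messages such that*

$$\lim_{M\to\infty}\frac{A_{M+1}}{A_M}=\lim_{M\to\infty}A_M^{1/M}=B(y).$$

*In particular, (1) holds for such a model whenever all its fixed points have the same Bethe value.*

Every positive definite factor is nondegenerate. So is a generic Born machine factor with $\Delta$ edges of dimension $d$ and at least $2\Delta(d-1)+2$ visible symbols. Some hypothesis is necessary, as Remark 2.6 shows.

The second theorem says that the selected fixed point need not have the largest value, and need not be the one that the algorithm finds. It is proved in Section 3.

**Theorem 1.2.** *Let $G$ be a $5$-regular bipartite graph, let $C>0$, and let all edges have dimension $d\in\{2,4\}$. There is a nonempty open set of positive definite factors for which BP has an attracting fixed point $y$ with*

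$$B(y)>C\cdot Z(G^\sigma)^{1/M}\quad\text{for every }M\text{ and every degree }M\text{ cover }G^\sigma.$$

*For $d=4$, BP converges to $y$ when started from normalised identity messages. In particular, (1) is false.*

### 1.1. Related work

**Covers and the Bethe approximation:** Yedidia et al. (2005) identified BP fixed points with stationary points of the Bethe free energy. The cover interpretation of Vontobel (2013) underlies Ruozzi's (2012) lower bound for log-supermodular models and the $M$-layer expansion of Altieri et al. (2017), which averages over covers with a Gaussian pairing formula like the one below.

**Positive semidefinite factors:** Alkabetz & Arad (2021) connected BP on these models to tensor-network contraction. The closest work is Huang & Vontobel (2025). They prove (1) when a single configuration dominates after a loop-calculus transform (Chertkov & Chernyak, 2006), and give numerical evidence beyond that case. They also express $A_M$ through symmetric tensors, as we do. Zhou & Vontobel (2026) study double covers for complex permanents.

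**Techniques:** Comparing systems of consecutive sizes is the cavity scheme of Aizenman et al. (2003). For non-negative factors, Coja-Oghlan & Perkins (2018) derive the BP equations from asymptotic independence. Here independence comes from the quantum de Finetti theorem. Our counterexample starts from a vanishing signature in the sense of Cai et al. (2016). Lemma 2.7 is a matrix analogue of the stabilisation of Hermitian forms studied by Catlin & D'Angelo (1999).

## 2. Proof of the main Theorem

### 2.1. Definitions

For matrices of equal size, write $\langle X,Y\rangle=\sum_{i,i'}X(i,i')Y(i,i')=\operatorname{Tr}(XY^{\mathsf T})$. This pairing is non-negative on positive semidefinite (PSD) matrices. A *density matrix* is a PSD matrix of trace one.

**Definition 2.1.** Let $G=(V,E)$ be a finite nonempty multigraph without loops or isolated nodes. Each edge $e$ has a dimension $d_e$ and consists of two half-edges $h,\bar h$, with $d_h=d_{\bar h}=d_e$. Let $\partial v$ be the set of half-edges at $v$. A *model* assigns to each node a PSD matrix $\rho_v$ on $\bigotimes_{h\in\partial v}\mathbb C^{d_h}$, its *factor*. The partition function is

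$$Z(G)=\sum_{i,i'}\prod_{v}\rho_v(i_{\partial v},i'_{\partial v}),$$

where $i$ and $i'$ each give every edge $e$ one of $d_e$ indices.

Put $\mathcal K=\bigotimes_h\mathbb C^{d_h}$ and $\rho=\bigotimes_v\rho_v$. On the two halves of $e$, let $\varphi_e=\sum_i\mathbf e_i\otimes\mathbf e_i$ and $\Phi_e=\varphi_e\varphi_e^{\mathsf T}$. With $\Phi=\bigotimes_e\Phi_e$ we have $Z(G)=\langle\rho,\Phi\rangle\ge0$.

**Definition 2.2.** A factor is *nondegenerate* if its kernel contains no nonzero limit of vectors of the form $\bigotimes_h x_h+\bigotimes_h x'_h$.

**Remark 2.3.** A Born machine gives a visible string $(a_v)$ the weight $|\sum_i\prod_v t_v(a_v,i_{\partial v})|^2$. Its normalising constant is $Z(G)$ for the factors $\rho_v(i,i')=\sum_a t_v(a,i)\overline{t_v(a,i')}$. The limits in Definition 2.2 form an algebraic cone of dimension at most $2+2\sum_{h\in\partial v}(d_h-1)$. If $a_v$ takes at least that many values, the kernel of a generic $t_v$ meets this cone only at $0$, so $\rho_v$ is nondegenerate.

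**Definition 2.4.** A *message vector* $y$ gives each half-edge $h$ a $d_h\times d_h$ density matrix $y_h$, the message entering its node through $h$. Set

$$f_v(y)=\Big\langle\rho_v,\bigotimes_{h\in\partial v}y_h\Big\rangle,\qquad F=\prod_v f_v,\qquad Q(y)=\prod_{e=\{h,\bar h\}}\langle y_h,y_{\bar h}\rangle,\qquad B=\frac FQ.$$

Let $\nabla_hf_v$ be the matrix of partial derivatives of $f_v$ in the entries of $y_h$. One step of BP is

$$\mathrm{BP}(y)_{\bar h}=\frac{\nabla_hf_v(y)}{\operatorname{Tr}\nabla_hf_v(y)}\qquad(v\in V,\ h\in\partial v).$$

A nondegenerate factor has no nonzero product vector in its kernel. Hence $f_v>0$ on message vectors, and $\nabla_hf_v$ is positive definite there.

**Definition 2.5.** Orient the edges. For $\sigma\in S_M^E$, the *degree $M$ cover* $G^\sigma$ has nodes $(v,k)$ with $1\le k\le M$. For each edge $e$ from $u$ to $v$, it has an edge from $(u,k)$ to $(v,\sigma_e(k))$ (Gross & Tucker, 1977). The node $(v,k)$ carries the factor $\rho_v$. We put

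$$A_M=(M!)^{-|E|}\sum_\sigma Z(G^\sigma).$$

**Remark 2.6.** Diagonal factors give ordinary non-negative models. Take a cycle with transfer matrix $J$. Then $A_M$ is the complete homogeneous symmetric polynomial of degree $M$ in the eigenvalues of $J$. For $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ it alternates between $0$ and $1$. For $J=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ the left and right eigenvectors are orthogonal, so $Q=0$ at the only fixed point. Theorem 1.1 therefore cannot hold for all PSD factors.

We also treat the entries $y_{h,\alpha}$, where $\alpha=(i,i')$, as formal variables. A polynomial has *order $n$* if it is homogeneous of degree $n$ in each $y_h$. These are exactly the polynomials

$$p_Y(y)=\Big\langle Y,\Big(\bigotimes_hy_h\Big)^{\otimes n}\Big\rangle,$$

with $Y$ a matrix on $\mathcal K^{\otimes n}$. We say that $Y$ *represents* $p_Y$. For example, $\rho^{\otimes n}$ represents $F^n$.

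The space $\mathcal K^{\otimes n}$ has $n$ tensor factors, or *legs*, of each type $h$. We call $Y$ *exchangeable* if it commutes with every permutation of the legs that preserves types. Different types may be permuted independently. Averaging the conjugates of $Y$ by these permutations makes it exchangeable, and preserves both $p_Y$ and positive (semi)definiteness.

For $\sigma\in S_n^E$, let $\Phi_\sigma$ be the tensor product of copies of $\Phi_e$ that joins leg $k$ at the tail of $e$ to leg $\sigma_e(k)$ at its head, for all $e$ and $k$. Thus $Z(G^\sigma)=\langle\rho^{\otimes n},\Phi_\sigma\rangle$.

### 2.2. Lemmas and Proofs

All factors in this subsection are nondegenerate. The first lemma is immediate for positive definite factors, and is proved in general in Appendix A.

**Lemma 2.7.** *For every sufficiently large $k$, some positive definite matrix represents $F^k$.*

We encode the sum over covers by a linear functional $W$ on polynomials. On monomials it is given by

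$$W\Big(\prod_{e=\{h,\bar h\}}\prod_\alpha y_{h,\alpha}^{\,a_{e,\alpha}}\,y_{\bar h,\alpha}^{\,b_{e,\alpha}}\Big)=\begin{cases}\prod_{e,\alpha}a_{e,\alpha}!&\text{if }a=b,\\0&\text{otherwise.}\end{cases}$$

**Lemma 2.8.**

*(a) For $Y$ on $\mathcal K^{\otimes n}$, we have $W(p_Y)=\sum_{\sigma\in S_n^E}\langle Y,\Phi_\sigma\rangle$. In particular, $W(F^M)=(M!)^{|E|}A_M$.*

*(b) For all $h,\alpha,\beta$, the derivation $X=y_{h,\alpha}\partial_{h,\beta}-y_{\bar h,\beta}\partial_{\bar h,\alpha}$ preserves orders and satisfies $W(Xp)=0$ for every $p$.*

*Proof.* The value of $W$ on $\prod_{h}\prod_{k\le n}y_{h,\alpha(h,k)}$ is the number of $\sigma$ that join only legs with equal labels $\alpha$. This gives (a) by linearity. Checking on monomials gives $W(y_{h,\alpha}q)=W(\partial_{\bar h,\alpha}q)$ for every $q$. Hence $W$ takes the value $W(\partial_{\bar h,\alpha}\partial_{h,\beta}p)$ on both terms of $Xp$, which gives (b). ∎

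The matrix $\Phi$ has rank one. To obtain a density matrix from the covers, we first move some positivity from the nodes to the edges. For $s>0$, let $T(Y)=Y+s\operatorname{Tr}(Y)I$ on a single leg. We also write $T$ for the tensor product of these maps over any collection of legs. The map $T$ is self-adjoint for $\langle\cdot,\cdot\rangle$, and

$$\Psi:=T\Phi=\bigotimes_e(\Phi_e+c_eI),\qquad c_e=2s+s^2d_e.\tag{2}$$

Thus $\Psi$ is real, symmetric and positive definite.

**Lemma 2.9.** *There is $s>0$ such that, for every large $M$, the polynomial $F^M$ is represented by $TR_M$ with $R_M$ exchangeable and positive definite. Moreover, $A_M=\operatorname{Tr}(R_M\Psi^{\otimes M})>0$.*

*Proof.* Take positive definite matrices $Y_k,Y_{k+1}$ representing $F^k,F^{k+1}$. As $s\to0$, the map $T^{-1}$ tends to the identity, and it preserves Hermitian matrices. Fix $s$ so that $T^{-1}Y_k$ and $T^{-1}Y_{k+1}$ are positive definite.

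Every large $M$ equals $ak+b(k+1)$ for some integers $a,b\ge0$. Let $R_M$ be the exchangeable average of $(T^{-1}Y_k)^{\otimes a}\otimes(T^{-1}Y_{k+1})^{\otimes b}$. Then $TR_M$ is exchangeable and represents $F^M$. All terms of the sum in Lemma 2.8(a) are therefore equal, and

$$A_M=\langle TR_M,\Phi^{\otimes M}\rangle=\langle R_M,\Psi^{\otimes M}\rangle.\qquad∎$$

For $p$ of order $j\ge1$ and large $M$, define

$$L_M(p)=\frac{W(pF^M)}{((M+j)!)^{|E|}A_M}.\qquad\text{In particular,}\quad L_M(F^j)=\frac{A_{M+j}}{A_M}.\tag{3}$$

The next lemma replaces the method of types. It says that $L_M$ becomes an integral over PSD messages, despite the cancellations.

We use the **quantum de Finetti theorem** (Størmer, 1969; Hudson & Moody, 1976). Suppose that, for every $j\ge1$, $\omega_j$ is a density matrix on $\mathcal K^{\otimes j}$ that is invariant under permuting the copies of $\mathcal K$ and is the partial trace of $\omega_{j+1}$. Then there is a probability measure $\nu$ on density matrices with $\omega_j=\int\tau^{\otimes j}\,d\nu(\tau)$ for all $j$.

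**Lemma 2.10.** *Every sequence of integers $M\to\infty$ has a subsequence along which*

$$L_M(p)\longrightarrow\int\frac{p(y)}{Q(y)^j}\,d\pi(y)\tag{4}$$

*for every $j\ge1$ and every $p$ of order $j$. Here $\pi$ is a probability measure on a compact set of positive definite message vectors, and does not depend on $j$ or $p$.*

*Proof.* **Step 1: opening $j$ copies of each edge.** Write $\operatorname{Tr}_{>j}$ for the partial trace over the last $M-j$ copies of $\mathcal K$, and put

$$\Omega_{M,j}=A_M^{-1}\operatorname{Tr}_{>j}\big[R_M\,(I\otimes\Psi^{\otimes(M-j)})\big].$$

This matrix is exchangeable because $R_M$ is. By Lemma 2.9,

$$\omega_M=A_M^{-1}(\Psi^{1/2})^{\otimes M}R_M(\Psi^{1/2})^{\otimes M}$$

is a density matrix invariant under permuting the copies of $\mathcal K$. Its partial traces are

$$\operatorname{Tr}_{>j}\omega_M=(\Psi^{1/2})^{\otimes j}\,\Omega_{M,j}\,(\Psi^{1/2})^{\otimes j}.\tag{5}$$

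Since $\Psi$ is invertible, $\Omega_{M,j}$ stays bounded as $M\to\infty$ with $j$ fixed.

Let $p=p_Y$. By Lemma 2.8(a), $A_ML_M(p)$ is the average of $\langle Y\otimes TR_M,\Phi_\sigma\rangle$ over $\sigma\in S_{j+M}^E$. Let $Y^\flat$ be $Y$ with the types $h$ and $\bar h$ interchanged on every edge. If $\sigma$ joins no two legs of $Y$, then by exchangeability its term equals

$$\langle TR_M,\,Y^\flat\otimes\Phi^{\otimes(M-j)}\rangle=A_M\langle T\Omega_{M,j},Y^\flat\rangle.$$

The other $\sigma$ form a fraction at most $|E|j^2/(M+j)$ of the total. Each of their terms has the same form, with $Y^\flat$ replaced by one of finitely many matrices depending only on $Y$. Indeed, we contract the joined legs of $Y$, interchange the types, and restore each lost pair of legs by a copy of $\Phi_e$. Since $\Omega_{M,j}$ is bounded,

$$L_M(p)=\langle T\Omega_{M,j},Y^\flat\rangle+O(1/M).\tag{6}$$

**Step 2: passing to the limit.** Choose a diagonal subsequence along which (5) converges for every $j$. The limits satisfy the hypotheses of the quantum de Finetti theorem. Hence

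$$\Omega_{M,j}\to\Omega_j=\int\xi^{\otimes j}\,d\nu,\qquad\xi=\Psi^{-1/2}\tau\Psi^{-1/2}.$$

Each $\xi$ is PSD and satisfies $\langle\xi,\Psi\rangle=1$.

**Step 3: splitting into messages.** Fix $h$, and let $S_h$ be conjugation by the swap of the two legs of type $h$ in $\mathcal K^{\otimes2}$. Put $\delta=\xi^{\otimes2}-S_h(\xi^{\otimes2})$. Since $\Omega_4$ is exchangeable,

$$\int\delta\otimes\delta\,d\nu=\big((\mathrm{id}-S_h)\otimes(\mathrm{id}-S_h)\big)\Omega_4=0.$$

The matrix $\delta$ is Hermitian, and $\operatorname{Tr}\delta^2$ is a linear function of $\delta\otimes\delta$. So $\delta=0$ almost surely.

Tracing out the second copy of $\mathcal K$ shows that $(\operatorname{Tr}\xi)\,\xi$ is the tensor product of the marginal of $\xi$ on $h$ and its marginal on the other legs. This holds for every $h$, so $\xi$ is a tensor product of PSD matrices, one for each half-edge. Therefore

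$$T\xi=c\bigotimes_hm_h$$

for some $c>0$ and density matrices $m_h\succeq\frac{s}{1+sd_h}I$. The constant is determined by $1=\langle\xi,\Psi\rangle=\langle T\xi,\Phi\rangle=c\,Q(m)$.

Put $y_h=m_{\bar h}$, and let $\pi$ be the law of $y$. Then $\langle(T\xi)^{\otimes j},Y^\flat\rangle=p(y)/Q(y)^j$, and (4) follows from (6). ∎

**Lemma 2.11.** *Every measure $\pi$ given by Lemma 2.10 is supported on fixed points of BP.*

*Proof.* Let $X$ be as in Lemma 2.8(b), and let $p$ have order one. Expanding $W(X(pF^{M+1}))=0$ gives

$$L_M(F\cdot Xp)+(M+1)L_M(p\cdot XF)=0.$$

The first term converges along the subsequence. Dividing by $M+1$ gives $\int p\cdot XF\cdot Q^{-2}\,d\pi=0$.

On Hermitian matrices $\overline{y_h(i,i')}=y_h(i',i)$, so the complex conjugate of $XF$ agrees there with a polynomial of order one. Taking this polynomial as $p$ shows that $XF=0$ on the support of $\pi$.

Let $h\in\partial v$ and $\bar h\in\partial w$. Dividing $XF=0$ by $F>0$, we get for all $\alpha,\beta$

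$$y_{h,\alpha}\frac{(\nabla_hf_v)_\beta}{f_v}=y_{\bar h,\beta}\frac{(\nabla_{\bar h}f_w)_\alpha}{f_w}.$$

Summing over the diagonal entries $\alpha$ shows that $\nabla_hf_v$ is a positive multiple of $y_{\bar h}$. This is the fixed-point equation. ∎

**Lemma 2.12.** *The set $\mathcal S\subset(0,\infty)$ of Bethe values of fixed points is finite and nonempty.*

*Proof.* It is nonempty by Lemma 2.11. At a fixed point, $\nabla_hf_v=\lambda y_{\bar h}$ for some $\lambda>0$, and pairing with $y_h$ gives $f_v=\lambda\langle y_h,y_{\bar h}\rangle$. Hence

$$\nabla_h\log B=\frac{\nabla_hf_v}{f_v}-\frac{y_{\bar h}}{\langle y_h,y_{\bar h}\rangle}=0.$$

Fixed points are thus critical points of the smooth rational function $B$ on the open set of positive definite tuples. Its critical values form a semialgebraic subset of $\mathbb R$, which has measure zero by Sard's theorem. Such a set is finite. ∎

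*Proof of Theorem 1.1.* Put $r_M=A_{M+1}/A_M$. By (3) and Lemmas 2.10 and 2.11, every sequence $M\to\infty$ has a subsequence along which

$$r_M\to\mathbb E\,b,\qquad r_Mr_{M+1}\to\mathbb E\,b^2,$$

for some random variable $b$ with values in $\mathcal S$. In particular, $(r_M)$ is bounded. Along the same subsequence,

$$r_{M+1}-r_M\to\frac{\operatorname{Var}b}{\mathbb E\,b}\ge\frac{\operatorname{dist}(\mathbb E\,b,\mathcal S)^2}{\max\mathcal S}.$$

Since the initial sequence was arbitrary,

$$r_{M+1}-r_M\ge\frac{\operatorname{dist}(r_M,\mathcal S)^2}{\max\mathcal S}-o(1).\tag{7}$$

Suppose that $(r_M)$ does not converge. By Lemma 2.12, some $x\notin\mathcal S$ lies strictly between its lower and upper limits. Then $r_M\ge x>r_{M+1}$ for infinitely many $M$. Along these $M$, (7) gives $r_M-r_{M+1}\to0$, so $r_M\to x$. But then (7) makes $r_{M+1}-r_M$ eventually positive, a contradiction.

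So $(r_M)$ converges, and by (7) its limit belongs to $\mathcal S$. The roots $A_M^{1/M}$ have the same limit as the ratios. ∎

## 3. The counterexamples

We build factors for which every cover has partition function zero, although BP has a fixed point with positive Bethe value and zero Jacobian. We then perturb the factors to make them positive definite.

Let $G$ be $5$-regular and bipartite, with left and right nodes, and let $d=2$. For $i\in\{0,1\}^5$ with $|i|$ ones, define $t$ and $t'$ as follows.

| $\lvert i\rvert$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $t(i)$ | 4 | −2 | 1 | 0 | 0 | 0 |
| $t'(i)$ | 0 | 0 | 0 | 1 | −2 | 4 |

Put $\rho_v^0=tt^{\mathsf T}$ on the left and $\rho^0_v=t't'^{\mathsf T}$ on the right. A left node allows at most two ones, while a right node requires at least three. Both sides of a cover have the same number of nodes, so every cover has partition function zero. The next lemma makes this robust. Matrix norms are operator norms.

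**Lemma 3.1.** *Let $0<\varepsilon\le1$, and let the factors satisfy $\|\rho_v-\rho_v^0\|\le\varepsilon$. Then every degree $M$ cover satisfies*

$$Z(G^\sigma)^{1/M}\le d^{|E|}\prod_v\big((\|\rho_v^0\|+1)\,\varepsilon^{1/6}\big).$$

*Proof.* Let $\theta=\varepsilon^{-1/6}$ and $g=\operatorname{diag}(\theta^{-1/2},\theta^{1/2})$. Replace each left factor by $g^{\otimes5}\rho_vg^{\otimes5}$, and do the same on the right with $g^{-1}$. This preserves $Z(G^\sigma)$, because $(g\otimes g^{-1})\varphi_e=\varphi_e$.

The diagonal entries of $g^{\otimes5}$ are $\theta^{|i|-5/2}$. They are at most $\theta^{5/2}$ everywhere, and at most $\theta^{-1/2}$ on the support of $t$. The right side is symmetric. So each new factor has norm at most

$$\|\rho_v^0\|\,\theta^{-1}+\varepsilon\theta^5=(\|\rho_v^0\|+1)\,\varepsilon^{1/6}.$$

The claim follows because $\Phi_\sigma$ is PSD with trace $d^{M|E|}$. ∎

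Let $P=\frac12\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$, and let $y^0$ be the message vector with every message equal to $P$.

**Lemma 3.2.** *There are $\varepsilon_0>0$ and a closed neighbourhood $U$ of $y^0$ in the set of message vectors with the following property. For all PSD factors with $\|\rho_v-\rho^0_v\|\le\varepsilon_0$, BP is a contraction of $U$ into itself, and $B\ge2^{-|V|-1}$ on $U$. For the factors $\rho^0_v$, its fixed point in $U$ is $y^0$.*

*Proof.* Sum $t$ over any three indices. According as the other two contain zero, one or two ones, the result is

$$4+3(-2)+3=1,\qquad-2+3=1,\qquad1.$$

The same holds for $t'$ by symmetry. So for the factors $\rho^0_v$, and for any ordering of the legs,

$$f_v(y_1,y_2,P,P,P)=\tfrac12\langle y_1,P\rangle\langle y_2,P\rangle.\tag{8}$$

As $\langle P,P\rangle=1$, the vector $y^0$ is a fixed point with $B(y^0)=2^{-|V|}$. By (8), slightly changing a single incoming message changes no normalised outgoing message. Hence the Jacobian of BP at $y^0$ is zero.

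Near $(y^0,\rho^0)$, both BP and $B$ are smooth in the messages and the factors. Take for $U$ the message vectors in a closed ball of small radius $\eta$ around $y^0$, and then take $\varepsilon_0$ small. We can ensure that the Jacobian has norm at most $1/2$ on $U$, that $\mathrm{BP}(y^0)$ is within $\eta/2$ of $y^0$, and that $B\ge2^{-|V|-1}$ on $U$. Since $U$ is convex and BP preserves positive semidefiniteness, the lemma follows. ∎

*Proof of Theorem 1.2.* Let $d=2$. Consider the positive definite factors with $\|\rho_v-\rho_v^0\|<\varepsilon\le\varepsilon_0$. They form a nonempty open set. By Lemma 3.2, each such model has an attracting fixed point of value at least $2^{-|V|-1}$. The bound of Lemma 3.1 tends to zero with $\varepsilon$, which proves this case.

Now let $d=4$, with indices $0,1,2,3$. Extend $t$, $t'$ and $P$ by zeros, and let $P_2,P_3$ be the projections onto the two new coordinates. For $\kappa>0$, set

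$$\rho^0_v=tt^{\mathsf T}+\kappa\sum_{l=0}^4P_2^{\otimes l}\otimes P\otimes P_2^{\otimes(4-l)}$$

on the left. Use the same formula with $t'$ and $P_3$ on the right.

Both lemmas remain true for each fixed $\kappa$:

- A left factor is supported on strings with at most two odd symbols, and a right factor on strings with at least three. So Lemma 3.1 holds with $g=\operatorname{diag}(\theta^{-1/2},\theta^{1/2},\theta^{-1/2},\theta^{1/2})$.
- We have $\langle P_2,P\rangle=\langle P_3,P\rangle=0$. So (8) is unchanged, and Lemma 3.2 holds.

Run BP for these factors $\rho^0_v$ from identity messages. After one step, each message leaving a left node is proportional to

$$P+4P_2+\kappa^{-1}N,$$

where $N$ is the marginal of $tt^{\mathsf T}$ on one leg. This message vanishes on coordinate $3$. The added terms of the right factors therefore contribute nothing at the next step, and $t'$ reads only the block $P+\kappa^{-1}N$. The same holds with the sides exchanged.

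From the second step on, the run thus coincides with a run of the two-dimensional model started within $O(1/\kappa)$ of $y^0$. Fix $\kappa$ so large that this run converges to $y^0$, as Lemma 3.2 allows.

After finitely many steps, all with positive normalising traces, the run lies in the interior of the neighbourhood $U$ of the four-dimensional model. By continuity, the same is true for all factors close enough to $\rho^0_v$. For those factors BP converges to its fixed point in $U$, and we conclude as for $d=2$. ∎

**Remark 3.3.** By Theorem 1.1, these models also have a second fixed point, of much smaller value, which the covers select. One cannot repair (1) by taking the smallest value instead, since (1) holds as stated for positive diagonal factors, whose fixed points can have different values. Theorem 1.2 also applies to covers of arbitrarily large girth, so short cycles are not the source of the error.

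## 4. A criterion for BP to be exact on typical covers

Theorem 1.1 concerns an average, which rare covers might dominate. Applying it twice gives a condition that excludes this. The *squared model* has edge dimensions $d_e^2$ and factors $\rho_v\otimes\rho_v$.

**Corollary 4.1.** *Suppose that the factors are positive definite and that BP has a unique fixed point on the squared model. Then BP has a unique fixed point $y$ on the original model, and for uniformly random $\sigma\in S_M^E$,*

$$Z(G^\sigma)^{1/M}\to B(y)\quad\text{in probability.}$$

*Proof.* If $y$ is a fixed point, then $(y_h\otimes y_h)_h$ is a fixed point of the squared model, with value $B(y)^2$. So $y$ is unique. On each cover the squared model has partition function $Z^2$, where $Z=Z(G^\sigma)$. Theorem 1.1 gives

$$\mathbb EZ=B(y)^Me^{o(M)},\qquad\mathbb EZ^2=B(y)^{2M}e^{o(M)}.$$

By the Paley–Zygmund inequality, $\Pr(Z\ge A_M/2)\ge e^{-o(M)}$.

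Choose $s$ so that $T^{-1}\rho$ is positive definite, and write $Z=\langle(T^{-1}\rho)^{\otimes M},T\Phi_\sigma\rangle$. Composing one $\sigma_e$ with a transposition changes two joins. By (2), the matrix on the four legs involved lies between $c_e^2I$ and $(c_e+d_e)^2I$, both before and after the change. Thus $\log Z$ changes by at most a constant independent of $M$.

Expose the values $\sigma_e(k)$ one at a time. Azuma's inequality gives a constant $c>0$ such that, for all $\delta>0$,

$$\Pr\big(|\log Z-\mathbb E\log Z|\ge\delta M\big)\le2e^{-c\delta^2M}.$$

Comparing with the Paley–Zygmund bound yields $\mathbb E\log Z\ge\log A_M-o(M)$. Jensen's inequality gives $\mathbb E\log Z\le\log A_M$. Hence $\frac1M\log Z$ concentrates at $\log B(y)$. ∎

## 5. Conclusion

For positive factors, the graph-cover theorem makes two assertions: the covers select a fixed point of BP, and that fixed point has the largest Bethe value. We showed that the first extends to nondegenerate positive semidefinite factors and that the second fails on an open set. Restarting BP and keeping the largest estimate therefore loses its justification for these models, and convergence to an attracting fixed point does not certify the estimate.

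Two questions remain. We have no rule for recognising the selected fixed point when there are several. Our positive theorem also omits degenerate factors, including Born machines with very small visible alphabets.

## A. Powers of a nondegenerate factor are definite

**Lemma 2.7.** *For every sufficiently large $k$, some positive definite matrix represents $F^k$.*

We use two standard facts about a smooth complex projective variety $\mathcal X$ (Hartshorne, 1977, II.7.3 and III.5.2).

1. A base-point-free linear system that separates points and tangent vectors defines a closed embedding.
2. For a closed embedding $\mathcal X\subset\mathbb P^n$ and every large $k$, each section of $\mathcal O_{\mathcal X}(k)$ is the restriction of a form of degree $k$.

*Proof.* Fix $v$, and let $Y$ be the exchangeable average of $\rho_v^{\otimes k}$ over the legs at $v$. It suffices to show that $Y$ is positive definite for large $k$, since the tensor product of these matrices over $v$ represents $F^k$. Below, $h$ ranges over $\partial v$.

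Write $\rho_v(i,i')=\sum_at(a,i)\overline{t(a,i')}$, and regard $t$ as a linear map on $\bigotimes_h\mathbb C^{d_h}$. Its kernel is the complex conjugate of $\ker\rho_v$. So it contains no nonzero limit of sums of two product vectors.

Let $U_h$ be the space of $d_h\times d_h$ matrices. Let $\hat t=t\otimes\mathrm{id}$ be the map on $\bigotimes_hU_h$ that applies $t$ to the row indices. Fixing the column indices sends product vectors to product vectors, and sends $\ker\hat t$ into $\ker t$. Therefore $\ker\hat t$ also contains no nonzero limit of sums of two product vectors.

Such limits include product vectors, differences of two product vectors, and tangent vectors to the cone of product vectors at its nonzero points. By fact 1, the map $(x_h)\mapsto\hat t(\bigotimes_hx_h)$ is a closed embedding of $\mathcal X=\prod_h\mathbb P(U_h)$.

By fact 2, for large $k$, the products of $k$ coordinates of this map span all polynomials that are homogeneous of degree $k$ in each $x_h$. Dually,

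$$\hat t^{\otimes k}\ \text{ is injective on }\ \bigotimes_h\operatorname{Sym}^k(U_h).\tag{9}$$

The matrix $Y$ is PSD. Let $\Pi$ be the orthogonal projection onto $\ker Y^{\mathsf T}$. It is exchangeable, so as a vector it belongs to $\bigotimes_h\operatorname{Sym}^k(U_h)$. In the Euclidean norm,

$$\|\hat t^{\otimes k}(\Pi)\|^2=\langle\rho_v^{\otimes k},\Pi\Pi^*\rangle=\langle\rho_v^{\otimes k},\Pi\rangle=\langle Y,\Pi\rangle=\operatorname{Tr}(Y^{\mathsf T}\Pi)=0.$$

By (9), $\Pi=0$. Hence $Y$ is positive definite. ∎
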